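# Escaping Saddle Points Privately at the Convex Rate for High-Dimensional Empirical Risk with Few Directions of Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known efficient $(\epsilon,\delta)$-differentially private algorithms need $\tilde O(\sqrt p/(\alpha^{3/2}\epsilon))$ samples to find an $\alpha$-second-order stationary point of a non-convex empirical risk on $\mathbb R^p$, whereas $\tilde\Theta(\sqrt p/(\alpha\epsilon))$ samples are necessary and sufficient for convex losses. We close this gap in high dimension when negative curvature is confined to few directions. Suppose that the losses are Lipschitz, smooth and Hessian Lipschitz, that the initial optimality gap is bounded, and that at every point the Hessian of the empirical risk has at most $r$ negative eigenvalues, where $1\le r\le\alpha^2p$. The corresponding directions may depend on the point and on the data, and the Hessian may have full rank. We give a method that finds an $\alpha$-second-order stationary point in $\tilde O(\alpha^{-2})$ second-order iterations from
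$$\tilde O\Big(\frac{\sqrt p}{\alpha\epsilon}+\frac{p^{3/8}r^{1/8}}{\alpha^{7/4}\epsilon}\Big)$$
samples. For $p\ge r/\alpha^6$ and $\delta=o(1/n)$ this is optimal up to logarithmic factors among all private algorithms. A similar result holds when the negative eigenvalues have a bounded sum. Privacy holds for every dataset, whether or not it satisfies the spectral condition. The method keeps its iterates secret and adds extra noise along the directions of negative curvature.

**Keywords:** Differential Privacy · Empirical Risk Minimization · Saddle Points

## 1 Introduction

Differential privacy (DP) [11] limits what a trained model can reveal about any one of its training records. A basic question is how many records are needed to train under this constraint. For convex Empirical Risk Minimization (ERM) the answer is known up to logarithmic factors [6, 4]. For non-convex ERM, global minimization is intractable, and a small gradient does not exclude a saddle point. The usual target is therefore a second-order stationary point (SOSP), which is close to a local minimum when the objective is strict saddle [17].

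**Definition 1 (DP-SOSP [27, 28]).** *For a dataset $D=\{x_1,\dots,x_n\}$ and a loss $\ell$ with $\rho$-Lipschitz Hessian, let $L(w,D)=\frac1n\sum_i\ell(w,x_i)$. A point $w\in\mathbb R^p$ is an $\alpha$-SOSP if*
$$\|\nabla L(w,D)\|\le\alpha\quad\text{and}\quad\nabla^2L(w,D)\succeq-\sqrt{\rho\alpha}\,I.$$
*DP-SOSP asks for the least $n$ at which an $(\epsilon,\delta)$-DP algorithm can find such a point.*

Wang and Xu [28] introduced a private trust region method, DP-TR, with sample complexity $\tilde O(p/(\alpha^{7/4}\epsilon))$, and asked for the optimal bound. Ganesh et al. [15] lowered it to $\tilde O(\sqrt p/(\alpha^{3/2}\epsilon))$. The known lower bound is the convex one, $\Omega(\sqrt p/(\alpha\epsilon))$ [4].

These algorithms make their whole trajectory private. A descent path can have length of order $1/\alpha$, and composition along it accounts for the extra factor $\alpha^{-1/2}$. Yet only one point has to be published. The obstacle to exploiting this is negative curvature. The exponential instability that lets an algorithm leave a saddle point also amplifies the influence of a single record.

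We show that this instability can be paid for separately, at a price that depends on the number of unstable directions instead of the dimension.

**Our Contributions:** We propose Differentially Private Anchored Descent (DP-AD), which runs for $\tilde O(\alpha^{-2})$ iterations. All results use the smoothness and initial gap assumptions of [28], restated as Assumptions 1 and 2 below.

1. If $\nabla^2L(w,D)$ has at most $r$ negative eigenvalues for every $w$, where $1\le r\le\alpha^2p$, then DP-AD has sample complexity
$$\tilde O\Big(\frac{\sqrt p}{\alpha\epsilon}+\frac{\sqrt p}{\alpha^{3/2}\epsilon}\Big(\frac r{\alpha^2p}\Big)^{1/8}\Big).$$
For $p\ge r/\alpha^6$ and $\delta=o(1/n)$, the sample complexity of DP-SOSP on this class is therefore $\tilde\Theta(\sqrt p/(\alpha\epsilon))$.
2. If instead the magnitudes of the negative eigenvalues sum to at most $\Lambda$ for every $w$, where $1\le\Lambda\le\alpha^3p$, the second term is replaced by $p^{2/5}\Lambda^{1/10}/(\alpha^{9/5}\epsilon)$. The bound is then optimal for $p\ge\Lambda/\alpha^8$.
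3. The spectral conditions are needed only for accuracy. DP-AD is private on all datasets.

We do not settle DP-SOSP without a spectral condition, or in dimensions below these thresholds. All proofs are in the Supplementary Material.

## 2 Related Work

Private escape from saddle points was first studied in [27] and was developed in [28, 16, 15, 20]. The accuracy $\tilde O((\sqrt p/(n\epsilon))^{2/3})$ was obtained for first-order stationary points in [4, 26] and for SOSPs in [15]. It remains the benchmark in recent work [30]. Lowy, Ullman and Wright [21] reach $\tilde O(p^{2/3}/(n\epsilon))$ when a bounded set containing a near-minimizer is known. Their method takes exponential time and improves the benchmark only when $p<n\epsilon$. They also obtain optimal rates under quasar-convexity or a Kurdyka–Łojasiewicz condition, both of which exclude suboptimal stationary points. Our conditions allow saddle points and suboptimal local minima.

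Low rank of the gradients, or small trace of the whole Hessian, leads to dimension-free private rates [25, 22]. We restrict only the negative part of the Hessian. Our class contains every convex loss satisfying the smoothness assumptions, so dependence on $p$ cannot be avoided.

The benefit of hiding iterates is known as privacy amplification by iteration [14, 2], and its standard analysis needs non-expansive updates. Extensions to non-convex losses [5, 8] use projection onto a bounded domain. For plain DP-SGD with general non-convex losses there may be no amplification [3]. Recent work also studies the last iterate of gradient descent on a perturbed objective [29], and random curvature for convex objectives [9].

Our construction borrows several ideas. Adaptive shifts of Gaussian noise appear in [14, 2]. Coupling two trajectories by steering only their unstable modes comes from the theory of stochastic partial differential equations [18, 23]. Dyadic noise comes from continual release [12, 7], and regularization at geometric scales from [1, 13]. The two-trajectory argument for escaping saddle points is due to [19], and noise along negative curvature is analyzed without privacy in [10]. What is new here is a privacy analysis in which the unstable subspace is secret and moving, together with a schedule of secret anchors that makes the leading cost match the convex one.

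## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\le\dots\le\lambda_p(A)$, with $\lambda_i(A)=+\infty$ for $i>p$. The positive semidefinite matrix $A_-$ is obtained by replacing each eigenvalue $\lambda$ by $\max\{-\lambda,0\}$.

### 3.1 Differential Privacy

**Definition 2 ([11]).** *Datasets $D,D'$ are neighbors if one is obtained from the other by replacing a record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in O)\le e^\epsilon\mathbb P(\mathcal A(D')\in O)+\delta$ for all neighbors and all events $O$.*

Throughout, $0<\epsilon,\delta\le1$. We use a standard adaptive form of the Gaussian mechanism.

**Lemma 1.** *Let $\omega=(\omega_1,\dots,\omega_k)$ consist of independent standard Gaussian vectors, and let $h_i$ be a function of $\omega_1,\dots,\omega_{i-1}$. Suppose that $q\ge1$ and that $\sum_i\|h_i\|^2\le\epsilon^2/(4q)$ always. Then, for every measurable set $E$,*
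$$\mathbb P(\omega+h\in E)\le e^\epsilon\,\mathbb P(\omega\in E)+e^{-q}.$$

**Lemma 2 ([6, Lemma 5.1]).** *Let $\delta=o(1/n)$. For every $(\epsilon,\delta)$-DP estimator of the mean of $n$ points of $\{\pm p^{-1/2}\}^p$, there is a dataset on which its Euclidean error is $\Omega(\min\{1,\sqrt p/(n\epsilon)\})$ with probability at least $1/3$.*

### 3.2 Optimization

**Assumption 1.** The public initial point satisfies $L(w_0,D)-\inf_wL(w,D)\le\Delta$.

**Assumption 2.** For each record $x$, the function $\ell(\cdot,x)$ is twice differentiable on $\mathbb R^p$. It is $G$-Lipschitz, its gradient is $M$-Lipschitz, and its Hessian is $\rho$-Lipschitz in spectral norm.

We may assume that
$$M^2\le2G\rho.\tag{1}$$
Indeed, for a unit vector $v$, the function $f(y)=\langle v,\nabla\ell(w+yv,x)\rangle$ is bounded by $G$ and has a $\rho$-Lipschitz derivative. Comparing $f(y)$ with $f(-y)$ gives $|f'(0)|\le G/y+\rho y/2$, whose minimum over $y>0$ is $\sqrt{2G\rho}$.

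**Definition 3.** *The empirical risk has* index at most $r$ *if $\lambda_{r+1}(\nabla^2L(w,D))\ge0$ for all $w$. It has* negative trace at most $\Lambda$ *if $\operatorname{tr}[(\nabla^2L(w,D))_-]\le\Lambda$ for all $w$.*

For example, a convex loss plus a non-convex function of $r$ fixed linear features has index at most $r$. Since $\operatorname{tr}A_-=\max_{0\preceq P\preceq I}\operatorname{tr}(-PA)$, a bound on the negative trace of each loss passes to the empirical risk and survives the addition of any convex term. Thus a convex loss plus an $M$-smooth function of $k$ record-dependent linear features has negative trace at most $kM$. More generally, for a convex function of a nonlinear model, the Gauss–Newton part of the Hessian adds nothing to the negative trace, whatever its rank.

**Lemma 3.** *If symmetric matrices $A,B$ each have at most $r$ negative eigenvalues, then $\|A_--B_-\|_F\le\sqrt{2r}\,\|A-B\|$.*

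**Lemma 4.** *Let $q\ge2$. Let $X$ be a random vector and $B$ a random matrix with $\|B\|_F\le b$. If $\xi$ is standard Gaussian and independent of $(X,B)$, then $\|X+B\xi\|_{L^q}^2\le\|X\|_{L^q}^2+q^2b^2$.*

## 4 Methodology

We first describe DP-AD and give its guarantees for general parameters. We then choose the parameters and compare the result with the lower bound.

### 4.1 Differentially Private Anchored Descent

Consider the difference between two runs of gradient descent on neighboring datasets. It grows exponentially along directions of negative curvature and linearly along flat directions. DP-AD treats the two cases with different kinds of noise.

For negative curvature, it adds noise multiplied by the negative part of the Hessian. A shift of this noise cancels the expansion. The noise occupies only $r$ dimensions, so its scale does not have to decrease with $p$.

For flat directions, it divides time into blocks of length $2^j$, for each level $j$. During a block, the iterate is pulled toward its position at the start of the block, called the anchor, and is pushed by one fixed Gaussian vector. Shifting that vector has the same effect as moving the anchor. To bring two runs together at the output time, it is enough to shift a logarithmic number of blocks at each level except the top two.

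The parameters are positive integers $T,J,r$ and positive reals $q,\sigma,\kappa$. For $0\le j<J$, set
$$\eta=\frac1{4M},\quad S=8J2^J,\quad\mu=\frac M{2S},\quad s=\frac\mu{8\sqrt q},\quad\theta_j=\frac{2^{-j}}{4J},\quad a_j(t)=2^j\lfloor t/2^j\rfloor.$$
Note that
$$\Theta:=\sum_j\theta_j\le\sum_j\theta_j2^j=\frac14.\tag{2}$$

**Algorithm 1** DP-AD

**Input:** Dataset $D$, initial point $w_0$, parameters $T,J,r,q,\sigma,\kappa$.

1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Let $z\sim\mathcal N(0,1)$ and $g,g_{j,a},\xi_t\sim\mathcal N(0,I_p)$ be independent.
2. For $t=0,\dots,\tau-1$, let $N_t=(\nabla^2L(w_t,D)+\mu I)_-$ and
$$w_{t+1}=w_t-\eta\nabla L(w_t,D)-\sum_{j<J}\theta_j\big(w_t-w_{a_j(t)}\big)+\eta\sigma\sum_{j<J}g_{j,a_j(t)}+\eta\kappa N_t\xi_t.\tag{3}$$
3. If $\min_{t\le\tau}\lambda_{r+1}(\nabla^2L(w_t,D))+sz<-\mu/2$, output the failure symbol $\bot$.
4. Otherwise output $w_\tau+\eta\sigma g$.

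No iterate, anchor or Hessian is released.

**Theorem 1.** *Let Assumption 2 hold. Suppose that $S\le T$, $q\ge3+\ln(T/\delta)$ and $\kappa\le M/(\rho q\sqrt{rS})$. There is a universal constant $C$ such that Algorithm 1 is $(\epsilon,\delta)$-DP whenever*
$$n\ge\frac{CG\sqrt q}{\epsilon}\Big(\frac{J\sqrt{T/S}}{\sigma}+\frac{S\sqrt T}{M\kappa}\Big).\tag{4}$$

When $S$ is comparable to $T$, the term of (4) that involves the $p$-dimensional noise level $\sigma$ depends only logarithmically on the number of iterations.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $\lambda_{r+1}(\nabla^2L(w,D))\ge-\mu/4$ for all $w$. Let $0<\alpha\le M^2/\rho$, $q\ge3$ and $c=10^{-6}$. Suppose that*
$$\sigma=\frac{c\alpha}{q^2\sqrt{Jp}},\qquad\kappa\sqrt r\le\frac{c\sqrt{\alpha/\rho}}{2q^2},\qquad T\ge\max\Big\{\frac{4M\Delta q^4}{c^2\alpha^2},\frac{16Mq}{\sqrt{\rho\alpha}}\Big\},\qquad e^{q/4}\eta^2\rho\sigma\ge1.\tag{5}$$
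*Then Algorithm 1 outputs an $\alpha$-SOSP with probability at least $0.99$.*

### 4.2 Sample Complexity

As in [28], we now treat $G,M,\rho,\Delta$ as fixed positive constants. The notation $\tilde O$ hides them and powers of $\ln(2p/(\alpha\delta))$.

**Theorem 3.** *Let Assumption 2 hold and let $0<\alpha\le\min\{1,M^2/\rho\}$. In each case below there are data-independent parameters, with $T=\tilde O(\alpha^{-2})$, such that for all $n\ge n_0$ Algorithm 1 is $(\epsilon,\delta)$-DP. On every such dataset that satisfies Assumption 1 and the stated spectral condition, it outputs an $\alpha$-SOSP with probability at least $0.99$.*

*(a) For index at most $r$, where $1\le r\le\alpha^2p$,*
$$n_0=\tilde O\Big(\frac{\sqrt p}{\alpha\epsilon}+\frac{p^{3/8}r^{1/8}}{\alpha^{7/4}\epsilon}\Big).$$

*(b) For negative trace at most $\Lambda$, where $1\le\Lambda\le\alpha^3p$,*
$$n_0=\tilde O\Big(\frac{\sqrt p}{\alpha\epsilon}+\frac{p^{2/5}\Lambda^{1/10}}{\alpha^{9/5}\epsilon}\Big).$$

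The first term dominates when $p\ge r/\alpha^6$ in case (a), and when $p\ge\Lambda/\alpha^8$ in case (b). It is necessary, by the following version of the convex lower bound of [4], which we record for Hessian Lipschitz losses.

**Theorem 4.** *Let $\delta=o(1/n)$ and let $\alpha$ be below a sufficiently small constant. There is a convex loss satisfying Assumptions 1 and 2 for which every $(\epsilon,\delta)$-DP algorithm that finds an $\alpha$-SOSP with probability at least $0.99$ on all datasets needs $n=\Omega(\sqrt p/(\alpha\epsilon))$.*

*Remark 1.* For constant $r$ and $p\ge(n\epsilon)^{4/5}$, Theorem 3(a) gives accuracy
$$\alpha=\tilde O\Big(\frac{\sqrt p}{n\epsilon}+\Big(\frac{p^{3/8}}{n\epsilon}\Big)^{4/7}\Big).$$
DP-TR gives $\tilde O((p/(n\epsilon))^{4/7})$, and [15] gives $\tilde O((\sqrt p/(n\epsilon))^{2/3})$. Neither needs a spectral condition. On our class, with $p=(n\epsilon)^\nu$, the improvement over [15] is polynomial for every $4/5<\nu<2$, and the rate is optimal for $\nu\ge3/2$. The improvement covers the whole range $1\le\nu<2$, where [21] gives none.

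*Remark 2.* Each iteration uses one gradient, one Hessian and one eigendecomposition, which we take to be exact. The running time is $\tilde O(n\operatorname{Poly}(p)/\alpha^2)$. By Theorem 2, negative eigenvalues of magnitude at most $M/(8T)=\tilde\Theta(\alpha^2)$ need not be counted in the index.

*Remark 3.* To reduce the failure probability to $\zeta$, make $k=\lceil\ln(2/\zeta)\rceil$ independent runs, each with privacy $(\epsilon/(2k),\delta/k)$. Score each output other than $\bot$ by $\max\{\|\nabla L\|/\alpha,-\lambda_1(\nabla^2L)/\sqrt{\rho\alpha}\}$, which has sensitivity $O(1/(n\alpha))$. Release each score by the Laplace mechanism with budget $\epsilon/(2k)$, and keep the point with the smallest released score. With a further $\operatorname{polylog}(1/\zeta)$ factor in $n$, all Laplace errors are at most $1/4$ with probability $1-\zeta/2$. The selected point is then a $3\alpha$-SOSP with probability at least $1-\zeta$.

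## 5 Conclusion

When the empirical risk has few directions of negative curvature at every point and the dimension is large enough, an efficient algorithm escapes saddle points privately with the sample complexity of the convex problem. Two questions remain open. One is whether the threshold $p\ge r/\alpha^6$ can be lowered. The other is the optimal sample complexity when the index is unrestricted. We have not optimized constants or evaluated the method experimentally.

## Supplementary Material

### A Proofs of the Preliminary Lemmas

**Proof of Lemma 1.** Let $Y=\sum_i(\langle h_i,\omega_i\rangle+\|h_i\|^2/2)$. Under the probability measure $\mathbb Q=e^{-Y}\mathbb P$, each $\omega_i+h_i$ is standard Gaussian given the past. Hence
$$\mathbb P(\omega+h\in E)\le e^\epsilon\mathbb Q(\omega+h\in E)+\mathbb P(Y>\epsilon)=e^\epsilon\mathbb P(\omega\in E)+\mathbb P(Y>\epsilon).$$
The martingale $\sum_i\langle h_i,\omega_i\rangle$ is sub-Gaussian with variance proxy $\epsilon^2/(4q)$. If $Y>\epsilon$, it exceeds $7\epsilon/8$, which has probability at most $e^{-49q/32}\le e^{-q}$. ∎

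**Proof of Lemma 3.** Let $(u_i)$ and $(v_k)$ be orthonormal eigenbases of $A$ and $B$, in increasing order of eigenvalue. Put $f(x)=\max\{-x,0\}$. Then
$$u_i^T(A_--B_-)v_k=\big(f(\lambda_i(A))-f(\lambda_k(B))\big)u_i^Tv_k.$$
This vanishes if both $i>r$ and $k>r$. Since $f$ is 1-Lipschitz, its magnitude is always at most $|u_i^T(A-B)v_k|$. Summing squares gives
$$\|A_--B_-\|_F^2\le\sum_{i\le r}\|(A-B)u_i\|^2+\sum_{k\le r}\|(A-B)v_k\|^2\le2r\|A-B\|^2.\qquad∎$$

**Proof of Lemma 4.** Bonami's two-point inequality [24, Chapters 9 and 10] states that, for real $x,y$ and $q\ge2$,
$$\Big(\frac{|x+y|^q+|x-y|^q}2\Big)^{2/q}\le x^2+(q-1)y^2.$$
It extends to vectors: for given norms, convexity of $u\mapsto u^{q/2}$ shows that the left side is largest when $x$ and $y$ are collinear. The symmetry of $\xi$ and the triangle inequality in $L^{q/2}$ now give
$$\|X+B\xi\|_{L^q}^2\le\|X\|_{L^q}^2+(q-1)\|B\xi\|_{L^q}^2.$$
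Given $B$, the variable $\|B\xi\|^2$ is a combination of squared standard Gaussians with nonnegative weights summing to at most $b^2$. Each squared Gaussian has $L^{q/2}$ norm at most $q$, so $\|B\xi\|_{L^q}^2\le qb^2$. ∎

### B Proof of Theorem 1

Fix neighbors $D,D'$. It suffices to prove privacy for each fixed $\tau$. We run the algorithm on $D$ with noise $\omega$ and on $D'$ with noise $\omega+h$, where $h$ is defined below. Primes denote the second run. Put
$$d_t=w_t'-w_t,\qquad H_t=\nabla^2L(w_t,D),\qquad H_t'=\nabla^2L(w_t',D'),$$
$$\beta=\frac{2\eta G}n,\qquad m_t=\min\{S,\,16J+\tau-t\},\qquad\Gamma=4\rho\beta S.$$
We will show that $\|d_t\|$ stays below $3\beta m_t$ with high probability, as long as the Hessians have few negative eigenvalues.

From (4), the bound on $\kappa$, and $S\le T$, we get $n\ge CG\rho q^{3/2}S^2/(M^2\epsilon)$. For $C\ge16$ it follows that
$$\frac\Gamma\mu=\frac{4G\rho S^2}{M^2n}\le\frac{4\epsilon}{Cq^{3/2}}\le\frac14.\tag{6}$$
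By (1), $2M/n\le8\rho\beta\le\rho\beta m_t$. Therefore
$$\|d_t\|\le3\beta m_t\quad\Longrightarrow\quad\|H_t'-H_t\|\le\rho\|d_t\|+\frac{2M}n\le4\rho\beta m_t\le\Gamma.\tag{7}$$

Let $E_t$ be the event that $\|d_i\|\le3\beta m_i$ and $\lambda_{r+1}(H_i)\ge-3\mu/4$ for all $i\le t$. Let $E_{-1}$ be the whole space.

**Step 1: the shifts.** A block is a pair $(j,a)$ with $2^j\mid a$ and $0\le a<\tau$. Call it *active* if $\theta_jm_a\le9$. Leave the noise of inactive blocks unchanged, and set
$$g'_{j,a}=g_{j,a}-\mathbf 1_{E_a}\frac{\theta_jd_a}{\eta\sigma}\quad\text{for active }(j,a),$$
$$\xi_t'=\xi_t-\mathbf 1_{E_t}\frac{d_t}\kappa,\qquad g'=g-\mathbf 1_{E_\tau}\frac{d_\tau}{\eta\sigma},\qquad z'=z\pm\frac\Gamma s.$$
The sign is deterministic and is chosen in Step 3. Order the noise variables by the time of their first use. Then each shift depends only on earlier variables.

We count the active blocks. For $j\le J-3$ we have $\theta_jS\ge16$, so an active block satisfies $\tau-a\le9/\theta_j=36J2^j$. Each such level therefore has at most $36J$ active blocks. Each of the top two levels has at most $32JT/S+1$ blocks. The total is at most $102J^2T/S$.

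The shifts have the following sizes.

- Each active block is shifted by at most $27\beta/(\eta\sigma)=54G/(n\sigma)$.
- The vector $g$ is shifted by at most $96JG/(n\sigma)$.
- Each $\xi_t$ is shifted by at most $3GS/(2Mn\kappa)$.
- By (6), $z$ is shifted by at most $32\epsilon/(Cq)$.

For large enough $C$, condition (4) thus gives
$$\sum_i\|h_i\|^2\le\frac{\epsilon^2}{4q}.\tag{8}$$

**Step 2: the two runs approach each other.** We prove by induction that
$$\|\mathbf 1_{E_{t-1}}d_t\|_{L^q}\le\beta m_t\qquad(0\le t\le\tau).\tag{9}$$
The base case holds because $d_0=0$. Suppose that (9) holds up to some $t<\tau$. Taylor expansion at $w_t'$ gives
$$\nabla L(w_t',D')-\nabla L(w_t,D)=H_t'd_t+e_t,\qquad\|e_t\|\le\frac\rho2\|d_t\|^2+\frac{2G}n.$$
On $E_t$, (6) and (7) imply $\eta\|e_t\|\le\eta\mu\|d_t\|+\beta$.

Let $I_t$ be the set of levels $j$ for which $(j,a_j(t))$ is inactive. On $E_t$, the shift of each active block cancels the difference of its anchors. Subtracting the two updates (3), we obtain on $E_t$ that $d_{t+1}=X_t+B_t\xi_t$, where
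$$X_t=\big[(1-\Theta)I-\eta(H_t'+N_t')\big]d_t+\sum_{j\in I_t}\theta_jd_{a_j(t)}-\eta e_t,\qquad B_t=\eta\kappa(N_t'-N_t).$$
The eigenvalues of $H_t'+N_t'$ lie in $[-\mu,M]$. By (2), the matrix in brackets has norm at most $1-\Theta+\eta\mu$.

Since $\theta_0m_t\ge4\ge\theta_{J-1}m_t$, some level $j$ satisfies $4\le\theta_jm_t<8$. Its current block is active, because $m_{a_j(t)}\le m_t+2^j$ and $\theta_j2^j\le1/4$. Hence $\sum_{j\notin I_t}\theta_jm_t\ge4$. Using the induction hypothesis, (2), and $\eta\mu S=1/8$,
$$\begin{aligned}\|\mathbf 1_{E_t}X_t\|_{L^q}&\le\beta\Big[(1-\Theta+2\eta\mu)m_t+\sum_{j\in I_t}\theta_j(m_t+2^j)+1\Big]\\&\le\beta\Big[m_t-4+\frac14+\frac14+1\Big]=\beta\Big(m_t-\frac52\Big).\end{aligned}$$

On $E_t$, Weyl's inequality with (6) and (7) gives $\lambda_{r+1}(H_t')\ge-\mu$. So $H_t+\mu I$ and $H_t'+\mu I$ each have at most $r$ negative eigenvalues. By Lemma 3 and the bound on $\kappa$,
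$$q^2\|\mathbf 1_{E_t}B_t\|_F^2\le2rq^2\eta^2\kappa^2(4\rho\beta m_t)^2\le\frac{2\beta^2m_t^2}S\le2\beta^2m_t.$$
The vector $\xi_t$ is independent of $E_t$, $X_t$ and $B_t$. As $m_t\ge16$, Lemma 4 yields
$$\|\mathbf 1_{E_t}d_{t+1}\|_{L^q}^2\le\beta^2\big[(m_t-\tfrac52)^2+2m_t\big]\le\beta^2(m_t-1)^2\le\beta^2m_{t+1}^2.$$
This proves (9).

**Step 3: the outputs agree.** Let $F$ be the event that $|z|>2\sqrt q$, or that for some $t\le\tau$ both $E_{t-1}$ holds and $\|d_t\|>3\beta m_t$. By (9) and Markov's inequality,
$$\mathbb P(F)\le2e^{-2q}+T3^{-q}.$$
Outside $F$ we have $s|z|\le\mu/4$. Also, by induction on $t$, outside $F$ the event $E_t$ holds whenever $\lambda_{r+1}(H_i)+sz\ge-\mu/2$ for all $i\le t$.

Choose first the sign $+$. Suppose that $F$ does not occur and the first run does not output $\bot$. Then $E_\tau$ holds. By (7), $\lambda_{r+1}(H_t')+sz'\ge\lambda_{r+1}(H_t)+sz$ for all $t\le\tau$, so the second run also passes the test. The shift of $g$ makes the two outputs equal.

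Now choose the sign $-$. Suppose that $F$ does not occur and the first run outputs $\bot$. Let $t$ be the first time at which $\lambda_{r+1}(H_t)+sz<-\mu/2$. Then $E_{t-1}$ holds, so $\|d_t\|\le3\beta m_t$. By (7), $\lambda_{r+1}(H_t')+sz'<-\mu/2$, and the second run also outputs $\bot$.

By (8) and Lemma 1, if $O\subseteq\mathbb R^p$ or $O=\{\bot\}$, then
$$\mathbb P(\mathcal A(D)\in O)\le e^\epsilon\mathbb P(\mathcal A(D')\in O)+e^{-q}+\mathbb P(F).$$
The additive term is at most $4Te^{-q}\le\delta/2$. Splitting an arbitrary event into these two parts completes the proof. ∎

### C Proof of Theorem 2

We omit $D$ from the notation and continue (3) for all $t\ge0$. Put
$$\gamma_t=\max\{0,-\lambda_1(\nabla^2L(w_t))\},\qquad\bar\gamma=\frac{\sqrt{\rho\alpha}}2,\qquad\bar\alpha=\frac{c\alpha}{q^2}.$$
The condition on $\kappa$ in (5) reads $\kappa\sqrt r\le c\bar\gamma/(\rho q^2)$. By hypothesis, $\nabla^2L(w)+\mu I$ has at most $r$ negative eigenvalues for every $w$.

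We first show that the anchors cannot hold the iterate near a saddle point.

**Lemma 5.** *Let $\bar\gamma\le\gamma\le M$, $K=\lceil q/(\eta\gamma)\rceil$ and $R=1/(40\eta\rho K)$. Condition on all noise used before step $t$, and suppose that $\gamma_t\ge\gamma$. Then $\max_{k\le K}\|w_{t+k}-w_t\|>R$ with conditional probability at least $1/3$.*

**Proof.** Let $H=\nabla^2L(w_t)$, and let $v$ be a unit eigenvector for its eigenvalue $-\gamma_t$. Form a second trajectory $\tilde w$ by changing the sign of the component of $g_{0,t}$ along $v$, keeping all other noise fixed. The two trajectories have the same conditional law.

Put $y_k=\tilde w_{t+k}-w_{t+k}$. Then $y_k=0$ for $k\le0$, and $y_1=-2\eta\sigma\langle g_{0,t},v\rangle v$. With probability at least $0.92$ we have $|\langle g_{0,t},v\rangle|\ge1/10$. Condition on such a value of $g_{0,t}$, so that $\|y_1\|\ge\eta\sigma/5$. Let $U_k$ be the event that both trajectories stay within distance $R$ of $w_t$ during the times $t,\dots,t+k$.

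Write $A=(1-\Theta)I-\eta H$ and $l_j(k)=t+k-a_j(t+k)\in[0,2^j)$. For $k\ge1$,
$$y_{k+1}=Ay_k+\sum_j\theta_jy_{k-l_j(k)}+\varepsilon_k,$$
where
$$\varepsilon_k=-\eta\big(\nabla L(\tilde w_{t+k})-\nabla L(w_{t+k})-Hy_k\big)+\eta\kappa(\tilde N_{t+k}-N_{t+k})\xi_{t+k}.$$
By Assumption 2 and Lemma 3,
$$\mathbb E\big[\mathbf 1_{U_k}\|\varepsilon_k\|\big]\le\nu\,\mathbb E\big[\mathbf 1_{U_k}\|y_k\|\big],\qquad\nu=\eta\rho\big(R+\kappa\sqrt{2r}\big).\tag{10}$$
Since $K\le2q/(\eta\gamma)$, we have $\nu K\le1/40+2\sqrt2\,c/q\le1/20$.

*The linear recursion.* The matrix $A$ is positive semidefinite, with $\|A\|=1-\Theta+\eta\gamma_t$ and $Av=\|A\|v$. Define $\Phi(k,i)=0$ for $k<i$, $\Phi(i,i)=I$, and
$$\Phi(k+1,i)=A\Phi(k,i)+\sum_j\theta_j\Phi(k-l_j(k),i)\qquad(k\ge i).$$
Define scalars $\phi(k,i)$ in the same way, with $\|A\|$ in place of $A$. Each $\Phi(k,i)$ is a polynomial in $A$ with nonnegative coefficients. Hence $\|\Phi(k,i)\|=\phi(k,i)$ and $\Phi(k,i)v=\phi(k,i)v$. By linearity,
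$$y_k=\phi(k,1)y_1+\sum_{i=1}^{k-1}\Phi(k,i+1)\varepsilon_i.\tag{11}$$
The scalar recursion has nonnegative coefficients and $\|A\|\ge3/4$. So for $1\le i<k$,
$$\phi(k,1)\ge\phi(k,i+1)\,\phi(i+1,1)\ge\tfrac34\,\phi(k,i+1)\,\phi(i,1).\tag{12}$$
Set
$$\chi_k=\frac{\mathbb E\big[\mathbf 1_{U_k}\|y_k-\phi(k,1)y_1\|\big]}{\phi(k,1)\|y_1\|}.$$
The events $U_k$ decrease, so (10)–(12) give $\chi_k\le\frac43\nu\sum_{i<k}(1+\chi_i)$. As $\nu K\le1/20$, induction shows that $\chi_k\le1/10$ for all $k\le K$.

*Growth.* Let $x=\eta\gamma/4\le1/16$. Put $\psi_k=e^{x(k-1)}/k$ for $k\ge1$, and $\psi_k=0$ for $k\le0$. For $k\ge1$ and $l\ge0$,
$$\psi_k-\psi_{k-l}\le l\,(x+1/k)\,\psi_k.$$
For $l<k$ this follows from $\psi_{k-l}\ge(1-xl)\psi_k$, and for $l\ge k$ it follows from $l/k\ge1$. By (2),
$$\|A\|\psi_k+\sum_j\theta_j\psi_{k-l_j(k)}\ge\Big(1+4x-\frac x4-\frac1{4k}\Big)\psi_k\ge\Big(1+2x-\frac1{2k}\Big)\psi_k\ge\psi_{k+1}.$$
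Thus $\phi(K,1)\ge\psi_K\ge e^{q/4}/(2K)$. The last condition in (5) gives $\phi(K,1)\|y_1\|\ge4R$.

On $U_K$ we have $\|y_K\|\le2R$, so $\|y_K-\phi(K,1)y_1\|\ge\frac12\phi(K,1)\|y_1\|$. Markov's inequality gives $\mathbb P(U_K)\le2\chi_K\le1/5$. Removing the conditioning on $g_{0,t}$, at least one trajectory leaves the ball with probability at least $0.72$. They have the same law, so each leaves with probability at least $0.36$. ∎

**Averages.** For a sequence $(b_t)$, let
$$[b_t]=\frac1T\sum_{t\ge0}(1-1/T)^tb_t.$$
The weights sum to one. For a nonnegative sequence:

- delaying it, with zeros inserted at the start, does not increase $[b_t]$;
- advancing it by at most $T$ steps multiplies $[b_t]$ by at most $4$;
- $\frac1T\sum_{t<T}b_t\le4[b_t]$.

For random vectors $X_t$, write $|||X|||=[\mathbb E\|X_t\|^2]^{1/2}$, which is a norm.

Let $u_t=(w_{t+1}-w_t)/\eta$ and $V=|||u|||$. Gradients and Hessians are bounded, so (2) and (3) give $\|u_t\|_{L^2}\le b+\frac14\max_{i<t}\|u_i\|_{L^2}$ for some finite $b$. Hence $V<\infty$.

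**Time spent at negative curvature.** In Lemma 5 we have $K\le2q/(\eta\gamma)\le T$. That lemma, Markov's inequality and the Cauchy–Schwarz inequality give
$$\mathbb P(\gamma_t\ge\gamma)\le\frac{3K\eta^2}{R^2}\sum_{k<K}\mathbb E\|u_{t+k}\|^2.$$
Averaging over $t$, we get for $\bar\gamma\le\gamma\le M$ that
$$[\mathbb P(\gamma_t\ge\gamma)]\le\frac{12K^2\eta^2V^2}{R^2}\le\frac{C_0q^4\rho^2V^2}{\gamma^4},\qquad C_0=307200.\tag{13}$$
The final bound also holds for $\gamma>M$, where the probability is zero. Integrating the tail gives $[\mathbb E\gamma_t^2]\le\bar\gamma^2+C_0q^4\rho^2V^2/\bar\gamma^2$. Since $\|N_t\|_F^2\le r\gamma_t^2$,
$$|||\kappa N\xi|||\le\frac{c\bar\gamma}{\rho q^2}\Big(\bar\gamma+\frac{\sqrt{C_0}\,q^2\rho V}{\bar\gamma}\Big)\le\bar\alpha+\frac V8.\tag{14}$$

**Descent.** Write $u_t=-\nabla L(w_t)+f_t$. By (3), $f_t$ is the sum of three terms.

- The anchor term has $|||\cdot|||$-norm at most $V/4$. This follows from (2) and $\|w_t-w_{a_j(t)}\|\le\eta\sum_{l=1}^{2^j}\|u_{t-l}\|$, with $u_i=0$ for $i<0$.
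- The block noise has norm $\sigma\sqrt{Jp}=\bar\alpha$.
- The curvature noise is bounded by (14).

Therefore $|||f|||\le\frac38V+2\bar\alpha$. Smoothness and $\eta M=1/4$ give
$$L(w_{t+1})-L(w_t)\le\eta\Big(-\frac78\|u_t\|^2+\|f_t\|\,\|u_t\|\Big).$$
Summation by parts gives
$$T\,[\mathbb EL(w_t)-\mathbb EL(w_{t+1})]=L(w_0)-[\mathbb EL(w_{t+1})]\le\Delta.$$
By (5), $\Delta/(\eta T)\le\bar\alpha^2$. The Cauchy–Schwarz inequality now yields
$$\frac78V^2\le\bar\alpha^2+\Big(\frac38V+2\bar\alpha\Big)V.$$
It follows that $V\le5\bar\alpha$ and $|||\nabla L(w)|||\le V+|||f|||\le9\bar\alpha$.

**The output.** Since $\tau$ is uniform and independent of the noise, Markov's inequality and (13) give
$$\mathbb P\big(\|\nabla L(w_\tau)\|>\alpha/2\big)\le1296c^2,\qquad\mathbb P(\gamma_\tau\ge\bar\gamma)\le1600\,C_0c^2.$$
Also, $\|\eta\sigma g\|\le\eta\alpha$ with probability at least $1-c$. Such a perturbation changes the gradient by at most $\alpha/4$, and the Hessian by at most $\rho\alpha/(4M)\le\sqrt{\rho\alpha}/4$. Finally, the spectral hypothesis implies that the output is $\bot$ only if $z<-2\sqrt q$, which has probability at most $e^{-6}$. These four failure probabilities sum to less than $0.01$. Outside them, the output is an $\alpha$-SOSP. ∎

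### D Proofs of Theorems 3 and 4

**Proof of Theorem 3.** All constants below depend only on $G,M,\rho,\Delta$. Set
$$q=C_1\ln\frac{2p}{\alpha\delta},\qquad T=\Big\lceil\frac{C_2q^4}{\alpha^2}\Big\rceil,$$
where $C_2\ge16$ is large enough for the condition on $T$ in (5). In cases (a) and (b) respectively, let
$$S^*=\min\Big\{T,\ 16\Big(\frac p{r\alpha^2}\Big)^{1/4}\Big\},\qquad S^*=\min\Big\{T,\ 16\Big(\frac p{\Lambda\alpha^2}\Big)^{1/5}\Big\}.$$
The restrictions on $r$ and $\Lambda$ give $S^*\ge16/\alpha$. Take the largest $J$ with $S=8J2^J\le S^*$. Then $S\ge S^*/4\ge4/\alpha$.

In case (b), put $r=\lceil8\Lambda S/M\rceil=O(\Lambda S)$. If $\lambda_{r+1}(\nabla^2L(w,D))$ were below $-\mu/4=-M/(8S)$, the negative trace would exceed $\Lambda$. So the spectral hypothesis of Theorem 2 holds in both cases.

Take $\sigma$ from (5), and let
$$\kappa=\frac{\min\{M/\rho,\ c/\sqrt\rho\}}{q^2\sqrt{rS}}.$$
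Since $S\ge4/\alpha$, this meets the conditions on $\kappa$ in Theorems 1 and 2. For large enough $C_1$ we also have $q\ge3+\ln(T/\delta)$, $J\le q$ and $e^{q/4}\eta^2\rho\sigma\ge1$. Theorem 2 then gives the accuracy guarantee. Theorem 1 gives privacy for all $n\ge n_0$, where
$$n_0=O\Big(\frac{q^4\sqrt{pT/S}}{\alpha\epsilon}+\frac{q^{5/2}\sqrt{rT}\,S^{3/2}}\epsilon\Big).$$
Use $S\ge S^*/4$ in the first term and $S\le S^*$ in the second. In cases (a) and (b) respectively, this gives
$$n_0=O\Big(\frac{q^4\sqrt p}{\alpha\epsilon}+\frac{q^6p^{3/8}r^{1/8}}{\alpha^{7/4}\epsilon}\Big),\qquad n_0=O\Big(\frac{q^4\sqrt p}{\alpha\epsilon}+\frac{q^6p^{2/5}\Lambda^{1/10}}{\alpha^{9/5}\epsilon}\Big).\qquad∎$$

**Proof of Theorem 4.** Let $w_0=0$. For $x\in\{\pm p^{-1/2}\}^p$, let
$$\ell(w,x)=b\Big(2\sqrt{1+\|w\|^2}-\langle x,w\rangle\Big).$$
This loss is convex and nonnegative, and $\ell(0,x)=2b$. Its first three derivatives are bounded by universal multiples of $b$. So Assumptions 1 and 2 hold for a small enough constant $b>0$.

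Let $\bar x$ be the mean of the dataset. If $\|\nabla L(w,D)\|\le\alpha$, then
$$\Big\|\frac{2w}{\sqrt{1+\|w\|^2}}-\bar x\Big\|\le\frac\alpha b.$$
By post-processing, a private algorithm for $\alpha$-SOSPs gives a private estimator of $\bar x$ whose error is at most $\alpha/b$ with probability at least $0.99$. Lemma 2 forces $\alpha/b=\Omega(\min\{1,\sqrt p/(n\epsilon)\})$. For sufficiently small $\alpha$, this means $n=\Omega(\sqrt p/(\alpha\epsilon))$. ∎
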